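# Sharp Limits for Signal Recovery from Random Dot-Product Graphs Under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the latent positions of a generalized random dot-product graph can be recovered, uniformly over its vertices, under edge differential privacy. Vishwanath and Hehir located this risk within a factor $\sqrt{\log n}$, for small privacy budgets and for mechanisms that randomize each edge separately. For well-conditioned graphs of fixed dimension $d\ge2$, we find the exact rate for every budget $\varepsilon$ and sparsity $\rho$, and the exact constant when the privacy noise dominates. Both hold against all non-interactive local protocols, in which a vertex may process its whole adjacency list. With interaction, the minimax rate drops to $\sqrt{\log n/(n\rho)}+\log n/(n\rho\varepsilon)$, and a trusted curator can do no better. At fixed $\varepsilon$, interaction lowers the degree threshold for consistent recovery from $\sqrt{n\log n}$ to $\log n$.

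## 1 Introduction

Records of who writes to, trades with or meets whom are stored as graphs, and a single edge of such a graph can be confidential. Edge differential privacy (DP) [10] limits what a release reveals about any one edge, by an amount set by a budget $\varepsilon$.

The statistical cost of this guarantee depends on who may look at the graph before noise is added. In the most restrictive model, each edge is randomized on its own. In the usual local model, each vertex sees its adjacency list and reports either once or over several rounds. In the central model, a curator sees everything. We study latent position recovery in all of these models.

**Generalized random dot-product graphs.** A generalized random dot-product graph (GRDPG) [20] gives each vertex a position in $\mathbb R^d$. Two vertices are joined with probability $\rho$ times an indefinite inner product of their positions. Block models and their degree-corrected and mixed-membership versions are special cases. For mechanisms acting edge by edge, Vishwanath and Hehir [23] proved lower and upper bounds on the largest error over all vertices, of respective orders
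$$
\sqrt{\frac{\log n}{n\rho^2\tanh^2(\varepsilon/2)}}\qquad\text{and}\qquad\frac{\log n}{\sqrt{n\rho^2\tanh^2(\varepsilon/2)}}.\tag{1}
$$
The proof of their lower bound takes $\varepsilon\le1$. Their upper bound is for a spectral embedding computed after the edgeFlip mechanism. They leave the central model open.

**Contributions.**

- We replace (1) by an exact rate, valid for all $\varepsilon$ and $\rho$ and against every one-round local protocol (Theorem 1(a)).
- When the privacy noise dominates, edgeFlip followed by spectral embedding is minimax among one-round protocols up to a factor $1+o(1)$. We compute the constant (Theorem 1(b)).
- We give an interactive local protocol whose error is polynomially smaller on sparse graphs. A matching lower bound holds even under approximate central DP, which settles the rate in both models (Theorem 1(c)).
- The improved upper bounds carry over to persistence diagrams (Corollary 1).

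**Related Work.** The closest work is [23]. The loss function and the non-private lower bound are due to Yan and Levin [24]. Spectral methods after edgeFlip were analyzed for block models in [15] and for mixed-membership models in [5]. The latter contains row-wise eigenvector bounds with a $\sqrt{\log n}$ factor. Our one-round upper bound also uses established tools, namely leave-one-out arguments [1] and Neumann series [12]. The new ingredient for one round is the lower bound. It allows arbitrary randomizers of adjacency lists and loses no constant factor.

Lower bounds for such randomizers are known for triangle counting [11], and interaction is known to help in subgraph counting [8]. Local and central rates for the $\beta$-model, in mean squared error and up to logarithms, appear in [18]. Centrally private recovery of block models is studied in [7].

Our interactive protocol is a variant of the noisy power method [14]. That method has been used for private clustering in [17] and, in the local model at minimum degree $\tilde\Omega(\sqrt n)$, in [21]. See [9] for coherence-based private PCA. We combine the method with a per-vertex privacy filter, an idea taken from [13, 19]. Our row-wise analysis shows that the combination loses no logarithmic factor under pure DP.

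## 2 Background

**Notation.** For a matrix $M$, we write $M_i$ for its $i$th row as a column vector and $\sigma_d(M)$ for its $d$th largest singular value. The norms $\|M\|$, $\|M\|_F$, $\|M\|_{2,\infty}$ and $\|M\|_{\max}$ are the operator norm, the Frobenius norm, the largest row norm and the largest absolute entry. Integers $p\ge1$ and $q\ge0$ with $p+q=d$ are fixed, and $J=\mathrm{diag}(I_p,-I_q)$. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and on the parameter $\kappa$ defined below. They may change between lines, and $n$ is taken larger than such a constant.

### 2.1 Differential Privacy for Graphs

A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-edge DP* if
$$\mathbb P(\mathcal A(A)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(A')\in S)+\delta$$
for all events $S$ and all graphs $A,A'$ differing in one edge. It is *$\varepsilon$-edge DP* if $\delta=0$. The value $\varepsilon=\infty$ imposes no constraint.

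**Definition 1.** We consider four increasing classes of mechanisms.

- **Edge-wise** [23, Definition 2]. Each $A_{ij}$, $i<j$, passes through its own independent $\varepsilon$-DP channel.
- **One-round.** Given a public random seed, each vertex $i$ independently publishes a randomized function of its list $A_i$. For every seed, the transcript is $\varepsilon$-edge DP.
- **Interactive.** Vertices publish over several rounds, and a message may also depend on earlier messages. The full transcript is $\varepsilon$-edge DP.
- **Central.** The output is any $(\varepsilon,n^{-2})$-edge DP function of $A$.

The edge-wise mechanism edgeFlip, written $\mathcal M_\varepsilon$, flips each pair with probability $1/(e^\varepsilon+1)$. Put
$$
\iota=\frac1{e^\varepsilon-1},\qquad \nu=\iota(1+\iota)=\frac1{4\sinh^2(\varepsilon/2)}.
$$

### 2.2 Spectral Embedding and GRDPGs

Given $X\in\mathbb R^{n\times d}$, let $G=XJX^\top$. The GRDPG with positions $X$ and sparsity $\rho\in(0,1]$ has no loops and has independent edges $A_{ij}\sim\mathrm{Ber}(\rho G_{ij})$ for $i<j$. Both $\rho$ and $\varepsilon$ may depend on $n$.

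For a symmetric matrix $M$, let $\mathrm{spec}(M;d)=U|\Lambda|^{1/2}$. Here $\Lambda$ holds the $d$ eigenvalues of largest magnitude, positive ones first, and $U$ holds their eigenvectors. The *canonical form* of $X$ is $\tilde X=\mathrm{spec}(G;d)$, with the positive and negative blocks padded by zeros to $p$ and $q$ columns if necessary. The loss of [23, 24] is
$$
d_{2,\infty}(Y,X)=\min_{O\in\mathbb O(p)\times\mathbb O(q)}\|\tilde Y-\tilde XO\|_{2,\infty}.
$$

Our parameter space is
$$
\mathcal X_\kappa=\{X:\ G\in[0,1]^{n\times n},\ \sigma_d(G)\ge n/\kappa\}.
$$
Rows drawn independently from a fixed admissible law with nonsingular second moment, as in the upper bound of [23], lie in some $\mathcal X_\kappa$ except with exponentially small probability.

Some eigenvalue condition is necessary when $d\ge2$. If every row is $(\frac12,0,\dots,0)$, changing the last coordinate of one row to $\frac12$ moves $X$ by a constant distance and leaves the law of $A$ unchanged.

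## 3 Main Results

All proofs are in Appendix C.

### 3.1 Minimax rates for GRDPGs

For each class in Definition 1, let
$$
R_n^{\bullet}=\inf_{\mathcal A}\ \inf_{\hat X}\ \sup_{X\in\mathcal X_\kappa}\mathbb E\,d_{2,\infty}\big(\hat X(\mathcal A(A)),X\big),
$$
where $\mathcal A$ ranges over the class. Thus $R_n^{\rm cen}\le R_n^{\rm int}\le R_n^{\rm one}\le R_n^{\rm edge}$. As in the minimax problem of [23], $\rho$ is given. Define
$$
r_n=\sqrt{\frac{(\rho+\nu)\log n}{n\rho^2}},\qquad r_n^\star=\sqrt{\frac{\log n}{n\rho}}+\frac{\log n}{n\rho\varepsilon}.
$$

**Theorem 1.** *Let $d\ge2$ and $\kappa\ge8d$.*

*(a) Uniformly over $\rho\in(0,1]$ and $\varepsilon\in(0,\infty]$,*
$$R_n^{\rm one}\asymp R_n^{\rm edge}\asymp\min\{1,r_n\}.$$

*(b) If $r_n\to0$ and $\rho=o(\nu)$, then both $R_n^{\rm one}$ and $R_n^{\rm edge}$ equal*
$$
\frac{1+o(1)}{\rho\sinh(\varepsilon/2)}\sqrt{\frac{\kappa\log n}{2n}}.
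$$

*(c) Uniformly over $\rho\in(0,1]$ and $\varepsilon\in(0,\infty]$,*
$$R_n^{\rm cen}\asymp R_n^{\rm int}\asymp\min\{1,r_n^\star\}.$$

For $\varepsilon\le1$, the rate $r_n$ has the order of the first expression in (1). For large $\varepsilon$ it can be much smaller. The condition $\rho=o(\nu)$ holds whenever $\varepsilon\to0$, and also whenever $\varepsilon$ is bounded and $\rho\to0$.

Comparing (a) with (c) shows two effects of interaction.

1. At fixed $\varepsilon$, consistent recovery in one round is possible exactly when $n\rho\gg\sqrt{n\log n}$. With interaction it is possible exactly when $n\rho\gg\log n$.
2. On sparse graphs, one round attains the non-private rate only when $\varepsilon\ge\log(1/\rho)-O(1)$. With interaction, $\varepsilon\ge\sqrt{\log n/(n\rho)}$ suffices.

The lower bounds in Theorem 1 come from the following statement.

**Theorem 2.** *Let $d\ge2$ and $\kappa\ge8d$. For each $\gamma\in(0,1)$ there are $c_\gamma,n_\gamma>0$ such that, for all $n\ge n_\gamma$, $\rho\in(0,1]$ and $\varepsilon\in(0,\infty]$,*
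$$
R_n^{\rm one}\ge\min\left\{c_\gamma,\ (1-\gamma)\sqrt{\frac{2\kappa(\nu+3\rho/16)\log n}{n\rho^2}}\right\}.\tag{2}
$$
*Moreover, $R_n^{\rm cen}\ge c\min\{1,r_n^\star\}$.*

A vertex can release one chosen linear statistic of its list far more accurately than edgeFlip does, so (2) does not follow from an edge-by-edge argument. However, the useful statistic depends on the positions of the other vertices, which are unknown in the first round. Lemma 4 shows that, against a random direction, no private channel improves on edgeFlip to first order.

### 3.2 Privacy-Adjusted Spectral Embedding

The one-round rate is attained by the embedding of [23, Algorithm 1], which in our notation is
$$
\check A=(1+2\iota)\mathcal M_\varepsilon(A)-\iota\mathbf 1\mathbf 1^\top,\qquad\hat X=\rho^{-1/2}\,\mathrm{spec}(\check A;d).\tag{3}
$$
Here and in Section 3.3, an output whose canonical form has a row longer than $2\sqrt\kappa$ is replaced by $0$. This keeps the loss bounded.

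**Theorem 3.** *Let $d\ge1$, $X\in\mathcal X_\kappa$ and $r_n\le c$. The estimator (3) satisfies $d_{2,\infty}(\hat X,X)\le Cr_n$ with probability $1-O(n^{-1})$, and*
$$
\mathbb E\,d_{2,\infty}(\hat X,X)\le\sqrt{2\kappa}\,r_n\Big(1+Cr_n+\frac C{\sqrt{\log n}}\Big).
$$

### 3.3 Interactive Spectral Embedding

Vertex $i$ can compute row $i$ of $AY$ for any public $Y$, so the power method can be run locally. The privacy cost of a round is governed by the row norms of $Y$. Charging every round for the largest row would lose logarithmic factors. Algorithm 1 instead keeps a running total for each vertex.

> **Algorithm 1.** *Input:* $\varepsilon$, $\rho$, $\kappa$ and a constant $K$.
>
> Set $b=Kn\rho r_n^\star$, $T=2+\lceil9\log n/\log(1/r_n^\star)\rceil$ and $Y_0=0\in\mathbb R^{n\times d}$. Let $N_1,\dots,N_{T+1}\in\mathbb R^{n\times d}$ have independent standard Laplace entries, with row $i$ drawn privately by vertex $i$.
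>
> 1. For $t=1,\dots,T$: if $\max_i\sum_{s<t}\|(Y_s)_i\|_1>\varepsilon b/4$, stop and return $0$. Otherwise the vertices publish their rows of $Z_t$ and the server computes $Y_t$, where
> $$Z_t=AY_{t-1}+bN_t,\qquad Y_t=Z_t\big(n^{-1}Z_t^\top Z_t+b^2I\big)^{-1/2}.$$
> 2. Project each row of $Y_T$ onto the centered ball of radius $2\kappa$, obtaining $\bar Y$. The vertices publish their rows of
> $$\bar Z=A\bar Y+(8\kappa\sqrt d/\varepsilon)N_{T+1}.$$
> 3. Return $\hat X=\mathrm{spec}(\hat G;d)$, where $\hat G=2\rho^{-1}\bar Z(\bar Y^\top\bar Z+\bar Z^\top\bar Y)^{\dagger}\bar Z^\top$ and $\dagger$ is the pseudoinverse.

Step 3 is the Nyström reconstruction of a low-rank matrix.

**Theorem 4.** *Let $d\ge1$. There are $K,c>0$ such that the following holds when $r_n^\star\le c$. The transcript of Algorithm 1 is $\varepsilon$-edge DP on all graphs. For every $X\in\mathcal X_\kappa$, with probability $1-O(n^{-1})$,*
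$$d_{2,\infty}(\hat X,X)\le Cr_n^\star.$$

Each vertex sends $d$ numbers per round. There are $O(\log n)$ rounds, and only boundedly many if $r_n^\star$ is polynomially small. For example, [23] shows that edge-wise mechanisms are inconsistent at $\rho=(\log n/n)^{2/3}$ and fixed $\varepsilon\le1$. At that sparsity Algorithm 1 attains the non-private rate $(\log n/n)^{1/6}$ in boundedly many rounds.

### 3.4 Topological inference

Let $\mathrm{dgm}(\cdot)$ be the Čech persistence diagram of the rows of a matrix, and let $W_\infty$ be the bottleneck distance. We take $\mathrm{dgm}(\tilde X)$ as the target because it is identifiable. It equals $\mathrm{dgm}(X)$ when $q=0$.

**Corollary 1.** *With probability $1-O(n^{-1})$, the distance $W_\infty(\mathrm{dgm}(\hat X),\mathrm{dgm}(\tilde X))$ is $O(r_n)$ in the setting of Theorem 3, and $O(r_n^\star)$ in the setting of Theorem 4.*

## 4 Conclusion

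For uniform recovery of latent positions, the four privacy models give two rates. In one round, access to a whole adjacency list does not improve on edgeFlip, even in the constant when the privacy noise dominates. With several rounds, local protocols match a trusted curator in rate. We have not determined the exact constant for interactive protocols, or for one round when $\nu=O(\rho)$. The case of growing $d$ and $\kappa$ is also not covered.

## References

1. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
2. J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
3. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
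5. A. Chakraborty, S. Chatterjee, S. Nandy. PriME: Privacy-aware membership profile estimation in networks. arXiv:2406.02794.
6. F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.
7. H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822.
8. X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.
9. T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.
10. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
11. T. Eden, Q. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. *Random Structures & Algorithms*, 2025.
12. J. Eldridge, M. Belkin, Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516.
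13. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
14. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
15. J. Hehir, A. Slavković, X. Niu. Consistent spectral clustering of network block models under local differential privacy. arXiv:2105.12615.
16. P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
17. A. Koskela, M. Seif, A. Goldsmith. On the price of differential privacy for spectral clustering over stochastic block models. arXiv:2505.05816.
18. B. Mandal, S. Nandy. Privacy utility trade offs for parameter estimation in degree-heterogeneous higher-order networks. arXiv:2602.03948.
19. R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016.
20. P. Rubin-Delanchy, J. Cape, M. Tang, C. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *JRSS B*, 2022.
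21. V. Suppakitpaisarn, S. Mukherjee. Locally differentially private graph clustering via the power iteration method. Preprint, 2025.
22. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
23. S. Vishwanath, J. Hehir. Signal recovery from random dot-product graphs under local differential privacy. *AISTATS*, 2025. arXiv:2504.17274.
24. H. Yan, K. Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.

# Appendix

## A Spectral alignment

The law of $A$ and the loss depend on $X$ only through $G$, so in the upper bounds we take $X=\tilde X$. For $X\in\mathcal X_\kappa$ there is then a diagonal matrix $D$ with
$$
X^\top X=nD,\qquad\kappa^{-1}I\preceq D\preceq I,\qquad\|X\|_{2,\infty}\le\sqrt\kappa.\tag{4}
$$
Indeed, $\|G\|\le n$, and $\sqrt{n/\kappa}\,\|X_i\|\le\|XJX_i\|=\|G_i\|\le\sqrt n$.

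**Lemma 1.** *Let $X=\tilde X\in\mathcal X_\kappa$. Let $H$ be symmetric of rank at most $d$, with $\|H-G\|\le n/(2\kappa)$. There is $O\in\mathbb O(p)\times\mathbb O(q)$ such that $Y=\mathrm{spec}(H;d)O$ satisfies $YJY^\top=H$ and*
$$
\|Y-X\|_F\le C\|H-G\|/\sqrt n,\qquad\|Y-X\|_{2,\infty}\le C\|H-G\|_{\max}.
$$

*Proof.* By Weyl's inequality, $H$ has signature $(p,q)$ and $\sigma_d(H)\ge n/(2\kappa)$. Taking the positive part of a symmetric matrix is the Frobenius projection onto a convex cone. Hence the positive parts of $H$ and $G$ are within Frobenius distance $\|H-G\|_F\le\sqrt{2d}\,\|H-G\|$, and so are the negative parts.

By [22, Lemma 5.4], any $M,M'\in\mathbb R^{n\times k}$ satisfy
$$
\min_{O\in\mathbb O(k)}\|M'O-M\|_F^2\le\frac{\|M'M'^\top-MM^\top\|_F^2}{2(\sqrt2-1)\,\sigma_k(M)^2}.
$$
Applying this to the two blocks of columns gives the first bound. The second follows from the identity
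$$YJ(Y_i-X_i)=(H-G)_i+(X-Y)JX_i,$$
together with $\sigma_d(Y)\ge\sqrt{n/(2\kappa)}$ and $\|H-G\|\le n\|H-G\|_{\max}$. ∎

## B Auxiliary Results

### B.1 Properties of the noise matrices

**Lemma 2.** *Let $E$ be a symmetric $n\times n$ matrix with deterministic diagonal. Suppose its entries above the diagonal are independent and centered, with variance at most $V$. Suppose also that $\|E\|_{\max}\le B$ and $B^2\log n\le4nV$. For fixed $X\in\mathbb R^{n\times d}$, with probability $1-O(n^{-1})$,*
$$
\|E\|\le C\sqrt{nV},\qquad\|E^kX\|_{2,\infty}\le\sqrt d\,\big(C\sqrt{nV\log n}\big)^k\|X\|_{2,\infty}\quad\text{for all }k\ge0.
$$

*Proof.* By [3, Corollary 3.12 and Remark 3.13], the off-diagonal part of $E$ has norm above $C\sqrt{nV}+u$ with probability at most $ne^{-u^2/(CB^2)}$. Taking $u$ to be a large multiple of $B\sqrt{\log n}$ proves the first bound.

Fix a column $x$ of $X$. Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Put $x_k=E^kx$ and $x_k^{(i)}=(E^{(i)})^kx$. The vector $x_k^{(i)}$ is independent of the row $E_i$. By Bernstein's inequality, with $L=C\sqrt{nV\log n}$ and with probability $1-O(n^{-1})$,
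$$
\|E\|\le L,\qquad|E_i^\top x_k^{(i)}|\le L\|x_k^{(i)}\|_\infty\quad\text{for all }i\text{ and }k\le\log n.
$$

Let $m_k=\|x_k\|_\infty$ and $g_k=\max_i\|x_k-x_k^{(i)}\|$, so that $\|x_k^{(i)}\|_\infty\le m_k+g_k$. We have
$$
(x_{k+1})_i=E_i^\top x_k^{(i)}+E_i^\top(x_k-x_k^{(i)}),
$$
$$
x_{k+1}-x_{k+1}^{(i)}=E(x_k-x_k^{(i)})+(E-E^{(i)})x_k^{(i)}.
$$
Also $\|(E-E^{(i)})w\|\le|E_i^\top w|+\|E\||w_i|$ for every $w$. Hence $m_{k+1}\le2L(m_k+g_k)$ and $g_{k+1}\le3L(m_k+g_k)$. This gives $m_k\le(5L)^k\|x\|_\infty$ for $k\le\log n$.

For larger $k$, use $m_k\le L^k\sqrt n\|x\|_\infty\le(2L)^k\|x\|_\infty$. A union bound over the columns finishes the proof. ∎

**Lemma 3.** *Let $U\in\mathbb R^{n\times d}$ have orthonormal columns, and let $N\in\mathbb R^{n\times d}$ have independent standard Laplace entries. For every fixed $M\in\mathbb R^{d\times d}$,*
$$\mathbb E\,\sigma_d(M+U^\top N)^{-1/4}\le C\min\{1,\sigma_d(M)^{-1/4}\}.$$

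*Proof.* A combination of independent standard Laplace variables with unit coefficient vector $w$ has characteristic function $\prod_j(1+w_j^2u^2)^{-1}\le(1+u^2)^{-1}$. Its density is therefore at most $1/2$.

The columns of $M+U^\top N$ are independent. Conditioning on all but one shows that each column lies within distance $x$ of the span of the others with probability at most $x$. The smallest singular value is at least $d^{-1/2}$ times the least of these distances. Thus $\mathbb P(\sigma_d(M+U^\top N)\le x)\le d^{3/2}x$, and $\mathbb E\,\sigma_d(M+U^\top N)^{-1/2}\le C$. This proves the bound $C$.

Now let $m=\sigma_d(M)\ge1$. On the event $\|U^\top N\|\le m/2$, the singular value is at least $m/2$. The complement has probability at most $C/m$, so it contributes at most $Cm^{-1/2}$ by Cauchy–Schwarz. ∎

### B.2 Properties of private channels

A channel on $\{0,1\}^N$ is *$\varepsilon$-DP* if changing one input bit changes the probability of any event by a factor of at most $e^\varepsilon$. Put
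$$V(u)=u(1-u)+\nu=(u+\iota)(1-u+\iota).$$

**Lemma 4.** *For each $\gamma\in(0,1)$ there is $\omega>0$ with the following property. Let $\mathcal K$ be an $\varepsilon$-DP channel on $\{0,1\}^N$. Let $\theta\in(0,\frac12]$ and $0\le h_j\le\omega\theta$, and set*
$$\mathcal I=\frac{\sum_jh_j^2}{2V(\theta)}.$$
*Draw $s$ uniformly from $\{\pm1\}^N$, and let $z$ be the output of $\mathcal K$. Given $s$, the input bits are independent, with laws $\mathrm{Ber}(\theta)$ under $\mathbb Q_0$ and $\mathrm{Ber}(\theta+h_js_j)$ under $\mathbb Q_1$. Then for every $x>0$ and every measurable $\phi(s,z)\in[0,1]$,*
$$
\mathbb E_{\mathbb Q_0}\phi\le e^{(1+4\gamma)\mathcal I+2x/\gamma}\,\mathbb E_{\mathbb Q_1}\phi+2e^{-x}.
$$

*Proof.* We pass through an intermediate law whose means are slightly below $\theta$. The shift is chosen so that the second-order terms of the log-likelihood ratio can be bounded pointwise in $z$. Throughout, $\omega$ is small in terms of $\gamma$.

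*The intermediate law.* Choose $\theta_j\in[\theta/2,\theta]$ with
$$
\mu_j:=\theta-\theta_j=(1-2\theta_j)\,\frac{(1+2\gamma)h_j^2}{2V(\theta_j)}.
$$
On this interval $V\ge\theta/4$, so the right side lies in $[0,6h_j^2/\theta]$. A solution therefore exists by the intermediate value theorem, and $\mu_j\le6\omega h_j\le6\omega^2\theta$. Since $V(\theta_j)\ge V(\theta)-\mu_j\ge(1-12\omega^2)V(\theta)$,
$$
\sum_j\mu_j\le\sum_j\frac{(1+2\gamma)h_j^2}{2V(\theta_j)}\le(1+3\gamma)\mathcal I.\tag{5}
$$

Let $\mathbb Q'$ be the law with input bits $\mathrm{Ber}(\theta_j)$, independent of $s$. Under $\mathbb Q_0$, the likelihood ratio of the inputs of $\mathbb Q_0$ to those of $\mathbb Q'$ has mean
$$
\prod_j\Big(1+\frac{\mu_j^2}{\theta_j(1-\theta_j)}\Big)\le\exp\Big(24\omega^2\sum_j\mu_j\Big)\le e^{\gamma\mathcal I}.
$$
By Markov's inequality, every $\psi(s,z)\in[0,1]$ satisfies
$$
\mathbb E_{\mathbb Q_0}\psi\le e^{\gamma\mathcal I+x}\,\mathbb E_{\mathbb Q'}\psi+e^{-x}.\tag{6}
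$$

*The likelihood ratio.* For $u\in[0,1]^N$, let $f_u(z)$ be the output density when the bits are independent $\mathrm{Ber}(u_j)$. Densities are taken with respect to the sum of the $2^N$ output laws. The function $f_u$ is affine in each $u_j$, and is positive almost everywhere when $u\in(0,1)^N$. Put
$$u^{(j)}=(\theta+h_1s_1,\dots,\theta+h_js_j,\theta_{j+1},\dots,\theta_N).$$
Let $f^0,f^1$ be the densities at $u^{(j-1)}$ with coordinate $j$ replaced by $0$ and $1$. Then
$$
\frac{f_{u^{(j)}}}{f_{u^{(j-1)}}}=1+y_j,\qquad y_j=(h_js_j+\mu_j)\xi_j,\qquad\xi_j=\frac{f^1-f^0}{\theta_jf^1+(1-\theta_j)f^0}.
$$
Note that $\xi_j$ depends only on $z$ and $s_1,\dots,s_{j-1}$.

Privacy gives $e^{-\varepsilon}f^1\le f^0$ and $e^{-\varepsilon}f^0\le f^1$. These inequalities say that
$$-\frac1{1-\theta_j+\iota}\le\xi_j\le\frac1{\theta_j+\iota},$$
or equivalently that $V(\theta_j)\xi_j^2\le1+(1-2\theta_j)\xi_j$. By the choice of $\mu_j$,
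$$
\frac{1+2\gamma}2h_j^2\xi_j^2-\mu_j\xi_j\le\frac{(1+2\gamma)h_j^2}{2V(\theta_j)}.\tag{7}
$$
Moreover $|\xi_j|\le2/\theta$, so $|y_j|\le(1+6\omega)h_j|\xi_j|\le2\omega(1+6\omega)$. Taylor's theorem gives
$$
-\log(1+y_j)\le-y_j+\frac{1+\gamma}2h_j^2\xi_j^2.\tag{8}
$$

*Concentration.* Fix $z$. Averaging successively over $s_N,\dots,s_1$ and using $\cosh u\le e^{u^2/2}$ shows that
$$\mathbb E_s\exp\Big(-\gamma\sum_jh_js_j\xi_j-\frac{\gamma^2}2\sum_jh_j^2\xi_j^2\Big)\le1.$$
Under $\mathbb Q_0$, the signs are independent of $z$. Hence the event
$$
\mathcal H=\Big\{-\sum_jh_js_j\xi_j\le\frac\gamma2\sum_jh_j^2\xi_j^2+\frac x\gamma\Big\}
$$
has $\mathbb Q_0(\mathcal H^c)\le e^{-x}$. On $\mathcal H$, inequalities (8), (7) and (5) give
$$
\log\frac{d\mathbb Q'}{d\mathbb Q_1}=-\sum_j\log(1+y_j)\le(1+3\gamma)\mathcal I+\frac x\gamma.
$$
Applying (6) to $\psi=\phi\mathbf 1_{\mathcal H}$ completes the proof. ∎

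Each edge is seen by both of its endpoints. The next lemma merges their reports into one channel. It uses the standard simulation of a private one-bit channel by a binary one (cf. [16]).

**Lemma 5.** *Fix a one-round protocol, a value of its seed and a vertex $k$. There is an $\varepsilon$-DP channel $\mathcal K$ on $\{0,1\}^{n-1}$ such that the transcript can be simulated from $\mathcal K(A_k)$ and the edges not incident to $k$.*

*Proof.* For $\varepsilon=\infty$, take the identity. Otherwise fix $j\ne k$. Let $Q_x^y$ be the law of the message of $j$ when $A_{jk}=x$ and its other bits equal $y$. Let $\alpha_j$ and $\beta_j$ be the supremum and infimum of $Q_1^y(S)/Q_0^y(S)$, over all $y$ and all events $S$ of positive probability. Define $\alpha_j',\beta_j'$ in the same way for the message of $k$ and the bit $A_{jk}$.

The two messages are independent given $A$, and the remaining bits of the two lists can be set independently. Applying privacy to product events gives
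$$\alpha_j\alpha_j'\le e^\varepsilon,\qquad\beta_j\beta_j'\ge e^{-\varepsilon}.$$

If the message of $j$ ignores $A_{jk}$, let $B_j$ be constant. Otherwise $\beta_j<1<\alpha_j$, and we draw a bit $B_j$ with
$$\mathbb P(B_j=1\mid A_{jk}=x)=\alpha_j^x\,\frac{1-\beta_j}{\alpha_j-\beta_j}.$$
Its two likelihood ratios are $\alpha_j$ and $\beta_j$. Now sample from the probability measure $(Q_1^y-\beta_jQ_0^y)/(1-\beta_j)$ if $B_j=1$, and from $(\alpha_jQ_0^y-Q_1^y)/(\alpha_j-1)$ if $B_j=0$. Substitution shows that the result has law $Q_x^y$.

Let $\mathcal K$ output the message of $k$ together with independently drawn $(B_j)_{j\ne k}$. Its likelihood ratio for bit $j$ lies in $[\beta_j\beta_j',\alpha_j\alpha_j']$, so it is $\varepsilon$-DP. ∎

## C Proofs

### C.1 Proof of Theorem 2

The proof has four steps.

① We hide a random sign in each of about $n/\log n$ vertices.

② We reduce the risk bound to a change-of-measure inequality.

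③ We prove that inequality for one-round protocols.

④ We prove it for central mechanisms.

**Step ①.** Fix $\gamma\in(0,\frac1{10}]$ and take $\omega$ from Lemma 4. Set
$$a=\sqrt{(1+\gamma)/\kappa},\qquad m=\lceil n/\log n\rceil,\qquad0<\eta\le\eta_0:=\min\{\gamma a,\omega\}/4.$$
Draw independent uniform signs $s_j\in\{\pm1\}$ and $w_j\in\{\pm1\}^{d-2}$ for $j\le n$. Define
$$
X_j=\begin{cases}(\frac12,\,0,\,\eta s_j)&j\le m,\\(\frac12,\,aw_j,\,as_j)&m<j\le n-2,\\(\frac12,\,0,\,as_j)&j=n-1,\\(\frac12,\,0,\,0)&j=n.\end{cases}
$$
For $k\le m$, let $X^k$ be $X$ with the last coordinate of row $k$ set to zero.

Since $(d-1)a^2\le\frac14$, all indefinite inner products of rows lie in $[0,\frac12]$. Let $\mathcal G$ be the event that $\sum_{m<j\le n-2}X_jX_j^\top\succeq(n/\kappa)I$. This sum divided by $n$ converges in probability to $\mathrm{diag}(\frac14,a^2,\dots,a^2)$. So $\mathcal G$ has probability at least $\frac12$ for large $n$. On $\mathcal G$ every $X^k$ lies in $\mathcal X_\kappa$, because $\sigma_d(YJY^\top)\ge\sigma_d(Y)^2$ for all $Y$.

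Fix a mechanism and an estimator $\hat X$, which we may take to be in canonical form. Let $\upsilon$ be an independent uniform variable on $[-\eta,\eta]$. Write $\mathbb P$ and $\mathbb P_k$ for the joint laws of $(s,w,\upsilon,\hat X)$ when the graph is generated from $X$ and from $X^k$, respectively.

**Step ②.** We claim that, for large $n$, the worst-case risk exceeds $(1-4\gamma)\eta$ provided that
$$
\mathbb P_k(\mathcal E)\le n^{1-\gamma}\,\mathbb P(\mathcal E)+\gamma^2/8\quad\text{for all }k\le m\text{ and all events }\mathcal E.\tag{9}
$$
Suppose instead that the risk is at most $(1-4\gamma)\eta$. Let $u$ be a unit vector in the direction of $s_{n-1}(\hat X_{n-1}-\hat X_n)$. Define the guesses
$$\hat s_j=\mathrm{sign}\big(\langle\hat X_j-\hat X_n,u\rangle+\upsilon\big),\qquad j\le m.$$

Work under $\mathbb P_k$, conditionally on signs in $\mathcal G$. By Markov's inequality, the loss is at most $(1-3\gamma)\eta$ with probability at least $\gamma$. In that case
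$$\hat X=X^kQ+\Delta,\qquad QJQ^\top=J,\qquad\|\Delta\|_{2,\infty}\le(1-3\gamma)\eta,$$
because two full-rank factorizations of $X^kJ(X^k)^\top$ differ by such a $Q$.

Let $y$ be the last row of $Q$. Then $|y^\top Jy|=1$, so $\|y\|\ge1$. The vector defining $u$ is within $2\eta$ of $ay$. Therefore $\langle y,u\rangle\ge\|y\|-4\eta/a\ge1-\gamma$.

With conditional probability $\gamma$ we also have $|\upsilon-\langle\Delta_n,u\rangle|\le\gamma\eta$. Then every $j\le m$ other than $k$ satisfies
$$
s_j\big(\langle\hat X_j-\hat X_n,u\rangle+\upsilon\big)\ge(1-\gamma)\eta-(1-3\gamma)\eta-\gamma\eta>0.
$$
So all these guesses are correct with $\mathbb P_k$-probability at least $\gamma^2/2$.

Let $\mathcal E_k$ be the event that $\hat s_k$ is the only wrong guess. Under $\mathbb P_k$, the sign $s_k$ is independent of all the other variables, so $\mathbb P_k(\mathcal E_k)\ge\gamma^2/4$. The events $\mathcal E_k$ are disjoint. Hence (9) gives
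$$1\ge\sum_{k\le m}\mathbb P(\mathcal E_k)\ge\frac{\gamma^2n^\gamma}{8\log n},$$
which is false for large $n$. This proves the claim.

**Step ③.** Consider a one-round protocol. Fix $k\le m$, condition on the seed, and take $\mathcal K$ from Lemma 5. Put $\theta=\rho/4$.

Under $\mathbb P_k$, the bits $A_{kj}$ are independent $\mathrm{Ber}(\theta)$. Under $\mathbb P$, given the signs, they are independent $\mathrm{Ber}(\theta+h_js_j')$, where
$$h_j=\rho\eta|X_{jd}|\le\rho\eta a\le\omega\theta,\qquad s_j'=J_{dd}s_ks_j.$$
The $h_j$ are deterministic. The vector $s'=(s_j')_{j\ne k}$ is uniform and independent of $(s_k,w,\upsilon)$.

Given the signs, the edges not incident to $k$ are independent of $A_k$ and have the same law in both experiments. By Lemma 5, the tuple $(s,w,\upsilon,\hat X)$ is therefore obtained from $(s',\mathcal K(A_k))$ by the same randomization under $\mathbb P$ and $\mathbb P_k$. Lemma 4 with $x=\log(16/\gamma^2)$ yields
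$$
\mathbb P_k(\mathcal E)\le e^{(1+4\gamma)\mathcal I+2x/\gamma}\,\mathbb P(\mathcal E)+\frac{\gamma^2}8,\qquad\mathcal I\le\frac{(1+\gamma)n\rho^2\eta^2}{2\kappa(\nu+3\rho/16)}.
$$
This inequality survives averaging over the seed. Choose
$$\eta^2=\min\Big\{\eta_0^2,\ (1-7\gamma)\frac{2\kappa(\nu+3\rho/16)\log n}{n\rho^2}\Big\}.$$
Then $(1+4\gamma)\mathcal I\le(1-2\gamma)\log n$, so (9) holds for large $n$. Since $\gamma$ can be arbitrarily small, (2) follows.

**Step ④.** Every mechanism is a randomized function of $A$. So (2) with $\varepsilon=\infty$ gives $R_n^{\rm cen}\ge c\min\{1,\sqrt{\log n/(n\rho)}\}$.

For the other term, let $\varepsilon<\infty$ and $\gamma=\frac1{10}$. We use the usual coupling and group privacy argument (cf. [2]). Given the signs, couple the graphs from $X$ and $X^k$ so that they differ only at vertex $k$, in at most $n\rho\eta a$ edges on average. Outside an event of probability $\gamma^2/16$, they differ in at most $\ell=16n\rho\eta a/\gamma^2$ edges, and they always differ in fewer than $n$. Iterating the privacy inequality gives
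$$\mathbb P_k(\mathcal E)\le e^{\varepsilon\ell}\,\mathbb P(\mathcal E)+e^{\varepsilon\ell}/n+\gamma^2/16.$$
For $\eta=\min\{\eta_0,\gamma^2\log n/(32an\rho\varepsilon)\}$ we have $e^{\varepsilon\ell}\le\sqrt n$, so (9) holds for large $n$. Thus $R_n^{\rm cen}\ge c\min\{1,\log n/(n\rho\varepsilon)\}$. ∎

### C.2 Proof of Theorem 3

We ① bound the noise, ② linearize the embedding, and ③ bound the maximum of the linear term.

**Step ①.** Let $E=\check A-\rho G$. For $i\ne j$, the entry $\check A_{ij}$ takes the values $-\iota$ and $1+\iota$ and has mean $\rho G_{ij}$. Its variance is therefore $\rho G_{ij}(1-\rho G_{ij})+\nu\le V:=\rho+\nu$. The diagonal of $E$ is deterministic, and $\|E\|_{\max}\le B:=1+2\iota$.

We have $B^2=1+4\nu\le4V/\rho$ and $\log n/(n\rho)\le r_n^2\le1$. So Lemma 2 applies, and $B\log n/(n\rho)\le2r_n^2$. With probability $1-O(n^{-1})$,
$$
\zeta:=\frac{\|E\|}{n\rho}\le\frac{Cr_n}{\sqrt{\log n}},\qquad\|E^kX\|_{2,\infty}\le C(Cn\rho r_n)^k\quad(k\ge0).\tag{10}
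$$

**Step ②.** Assume (10). Let $\rho H$ be the rank-$d$ spectral truncation of $\check A$. Then $\|H-G\|\le2n\zeta$. By Lemma 1, some block rotation $Y$ of $\rho^{-1/2}\mathrm{spec}(\check A;d)$ satisfies $\|Y-X\|\le C\sqrt n\,\zeta$ and $YJY^\top=H$.

The columns of $Y$ lie in the leading eigenspace of $\check A$, so $\check AY=\rho YJY^\top Y$. Set
$$W=(\rho JY^\top Y)^{-1},\qquad W_0=(n\rho JD)^{-1},\qquad S=\rho JX^\top YW.$$
Then $Y=\check AYW=XS+EYW$. From (4) and the identity $S-I=\rho J(X-Y)^\top YW$,
$$\|W\|\le\frac C{n\rho},\qquad\|W-W_0\|\le\frac{C\zeta}{n\rho},\qquad\|S-I\|\le C\zeta.$$
Since $\|E\|\|W\|\le\frac12$, iteration gives $Y=\sum_{k\ge0}E^kXSW^k$. By (10), the terms with $k\ge2$ have total $2,\infty$ norm $O(r_n^2)$. Hence
$$
\|Y-X-EXW_0\|_{2,\infty}\le C(\zeta+r_n^2).\tag{11}
$$
Also $\|EXW_0\|_{2,\infty}\le Cr_n$ by (10). This proves the high-probability bound, and shows that the output is not replaced by $0$ on this event.

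**Step ③.** For a unit vector $u$, the $i$th entry of $EXW_0u$ is $\sum_jE_{ij}X_j^\top W_0u$. Each term is bounded by $CB/(n\rho)$. The terms with $j\ne i$ are independent and centered, with total variance at most
$$V\|XW_0u\|^2=\frac{V\,u^\top D^{-1}u}{n\rho^2}\le\frac{\kappa V}{n\rho^2}.$$

We use the following form of Bernstein's maximal inequality [4, Corollary 2.6]. If each of $M$ sums of independent centered terms has variance at most $v$ and terms bounded by $\beta$, then their expected maximum is at most $\sqrt{2v\log M}+\beta\log M$.

Apply this to all rows $i$ and all $u$ in a $(1/\log n)$-net of the sphere of size at most $(3\log n)^d$. Passing from the net to the sphere costs a factor $(1-1/\log n)^{-1}$. We obtain
$$
\mathbb E\|EXW_0\|_{2,\infty}\le\sqrt{2\kappa}\,r_n\Big(1+\frac{C\log\log n}{\log n}\Big)+Cr_n^2.
$$
Combine this with (11). The loss never exceeds $3\sqrt\kappa$, so the event on which (10) fails contributes $O(1/n)=O(r_n^2)$. ∎

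### C.3 Proof of Theorem 4

We show that ① the transcript is private, ② the protocol is unlikely to stop early, ③ the iterates find the leading eigenspace, and ④ the last round gives a uniform estimate. Write $r=r_n^\star$.

**Step ①.** Fix a transcript. It determines every $Y_t$, the matrix $\bar Y$ and the stopping decision, and its density is a product of Laplace densities. Changing the edge $\{i,j\}$ shifts row $i$ of $AY$ by $\pm Y_j$ and row $j$ by $\pm Y_i$. So the log-density changes by at most
$$
\sum_{t\text{ executed}}\frac{\|(Y_{t-1})_i\|_1+\|(Y_{t-1})_j\|_1}b+\frac{\varepsilon}{8\kappa\sqrt d}\cdot4\kappa\sqrt d\le\frac\varepsilon2+\frac\varepsilon2.
$$

**Step ②.** We analyze the iteration without the stopping rule, and show that the rule would not have been triggered. Constants in this step do not depend on $K$.

Let $E=A-\rho G$ and $F=E/b$. Note that $b\ge K\sqrt{n\rho\log n}\ge K\log n$ and $T\le C\log n$. Apply Lemma 2 with $V=\rho$ and $B=1$, and apply a Chernoff bound to the degrees. For $K$ at least some constant $K_0$, with probability $1-O(n^{-1})$,
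$$
\|F\|\le\frac1{2\sqrt{\log n}},\qquad\|F^kX\|_{2,\infty}\le C2^{-k}\ \ (k\ge0),\qquad\max_i\sum_j|E_{ij}|\le Cn\rho.
$$
Fix such a graph for the rest of the proof. For $k\ge1$ we have $\|F^k\|_{\max}\le2^{-k}/\log n$. This follows from $\|F\|_{\max}\le1/b$ when $k=1$, and from the bound on $\|F\|$ otherwise.

With probability $1-O(n^{-1})$ over the Laplace noise, the following hold for all $i$, all $t\le T+1$ and all $1\le k\le T$:
$$
\begin{gathered}\|N_t\|_F\le\sqrt{3nd},\qquad\|F^kN_t\|_{2,\infty}\le C2^{-k},\\\sum_{t\le T+1}\|(N_t)_i\|_1\le C\log n,\qquad\sum_j|E_{ij}|\,\|(N_T)_j\|_1\le Cn\rho.\end{gathered}\tag{12}
$$
The first bound fails with probability $O(n^{-2})$ for each $t$, by a fourth-moment estimate. The others follow from Bernstein's inequality for sub-exponential variables. It says that a sum with weights $w$ deviates from its mean by at most $C(\|w\|\sqrt{\log n}+\|w\|_\infty\log n)$, except with probability $n^{-3}$.

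Define
$$\Omega_t=b\big(n^{-1}Z_t^\top Z_t+b^2I\big)^{-1/2},\qquad S_t=\rho JX^\top Y_{t-1}\Omega_t/b.$$
We always have $\|\Omega_t\|\le1$ and $\|Y_t\|\le\sqrt n$, and
$$Y_t=XS_t+(FY_{t-1}+N_t)\Omega_t.$$
On the event (12), this gives
$$
\|Y_t-XS_t\|\le C\sqrt n\,\|\Omega_t\|,\qquad\|S_t\|\le\sqrt\kappa\,(1+C\|\Omega_t\|).\tag{13}
$$
Unrolling the recursion yields
$$Y_t=\sum_{k=0}^{t-1}F^k\big(XS_{t-k}+N_{t-k}\Omega_{t-k}\big)\Omega_{t-k+1}\cdots\Omega_t.$$
Every term other than $XS_t$ ends with the factor $\Omega_t$. Summing the geometric bounds above, we get
$$
\|(Y_t-XS_t)_i\|\le\|\Omega_t\|\big(C+\|(N_t)_i\|\big).\tag{14}
$$
Consequently $\sum_{t\le T}\|(Y_t)_i\|_1\le C_1\log n$ for every $i$, for some constant $C_1$. Since $\varepsilon b\ge K\log n$, the choice $K=\max\{K_0,4C_1\}$ prevents early stopping. We fix this $K$, and let later constants depend on it.

**Step ③.** Let $\Lambda$ and $U$ hold the $d$ eigenvalues of $A$ of largest magnitude and their eigenvectors. By Weyl's inequality, $\sigma_d(\Lambda)\ge n\rho/(2\kappa)$ and $\|(I-UU^\top)A\|\le\|E\|\le b$. Put $\lambda_t=\sigma_d(U^\top Z_t)/b$. We have the exact recursion
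$$
U^\top Z_{t+1}/b=\Lambda U^\top Y_t/b+U^\top N_{t+1}.\tag{15}
$$
By Lemma 3, each $\lambda_t$ is positive almost surely.

Suppose that $\|N_t\|_F\le\sqrt{3nd}$. Then $\|(I-UU^\top)Z_t\|\le Cb\sqrt n$. With $M=U^\top Z_t$, it follows that
$$\Sigma:=n^{-1}Z_t^\top Z_t+b^2I\preceq n^{-1}M^\top M+Cb^2I.$$
Since $U^\top Y_t=M\Sigma^{-1/2}$,
$$\|(U^\top Y_t)^{-1}\|^2=\|M^{-\top}\Sigma M^{-1}\|\le n^{-1}+C\lambda_t^{-2}.$$
Thus, with $g=c/r$,
$$
\sigma_d(U^\top Y_t)\ge c\min\{\sqrt n,\lambda_t\},\qquad\sigma_d(\Lambda U^\top Y_t/b)\ge g\min\{\sqrt n,\lambda_t\}.\tag{16}
$$

Let $\mathcal B_t$ be the event that $\|N_s\|_F\le\sqrt{3nd}$ and $\lambda_s<\sqrt n$ for all $s\le t$. Apply Lemma 3 to (15), conditionally on $N_1,\dots,N_t$. With (16), this gives
$$
\mathbb E\big[\lambda_{t+1}^{-1/4}\mathbf 1_{\mathcal B_{t+1}}\big]\le Cg^{-1/4}\,\mathbb E\big[\lambda_t^{-1/4}\mathbf 1_{\mathcal B_t}\big],\qquad\mathbb E\,\lambda_1^{-1/4}\le C.
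$$
For small $r$ we have $Cg^{-1/4}\le r^{1/8}$. By the choice of $T$,
$$\mathbb P(\mathcal B_{T-1})\le Cn^{1/8}r^{(T-2)/8}\le C/n.$$

So, with probability $1-O(n^{-1})$, the event (12) holds and $\lambda_t\ge\sqrt n$ for some $t\le T-1$. For such a $t$, (15) and (16) give
$$\lambda_{t+1}\ge(g-\sqrt{3d})\sqrt n\ge g\sqrt n/2\ge\sqrt n.$$
By induction, $\lambda_T\ge g\sqrt n/2$. Therefore
$$
\|\Omega_T\|\le\sqrt n/\lambda_T\le Cr,\qquad\sigma_d(Y_T)\ge c\sqrt n.\tag{17}
$$

**Step ④.** By (13) and (17), $\|S_T\|\le2\sqrt\kappa$ and $\sigma_d(S_T)\ge c$. The rows of $XS_T$ therefore lie in the ball of radius $2\kappa$, and projection onto this ball does not increase the distance to them. By (14), the matrix $R=\bar Y-XS_T$ satisfies
$$\|R_j\|\le Cr\big(1+\|(N_T)_j\|\big),\qquad\|R\|_F\le Cr\sqrt n.$$
Hence $\Gamma:=X^\top\bar Y/n=DS_T+O(r)$ has all its singular values in $[c,C]$.

Now write
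$$
\frac{\bar Z}{n\rho}=XJ\Gamma+\Theta,\qquad n\rho\,\Theta=EXS_T+ER+\frac{8\kappa\sqrt d}\varepsilon N_{T+1}.
$$
By Step ② and (12), the three terms on the right have row norms at most $Cb$, $Cn\rho r$ and $C\log n/\varepsilon$. Thus $\|\Theta\|_{2,\infty}\le Cr$. Since the rows of $\bar Y$ are bounded,
$$\frac{\bar Y^\top\bar Z+\bar Z^\top\bar Y}{2n^2\rho}=\Gamma^\top J\Gamma+O(r).$$
For small $r$ this matrix is invertible, with inverse $(\Gamma^\top J\Gamma)^{-1}+O(r)$. Finally,
$$XJ\Gamma(\Gamma^\top J\Gamma)^{-1}\Gamma^\top JX^\top=XJX^\top=G,$$
so $\|\hat G-G\|_{\max}\le Cr$. The matrix $\hat G$ is symmetric of rank at most $d$, and Lemma 1 completes the proof. ∎

### C.4 Proofs of Theorem 1 and Corollary 1

The lower bounds in (a) and (c) follow from Theorem 2 and the ordering of the four classes.

For the upper bounds, Theorems 3 and 4 apply when the relevant rate is at most $c$. The failure event in Theorem 4 adds $O(1/n)=O(r_n^\star)$ to the risk, because the loss is bounded. When the rate exceeds $c$, the estimator $0$ has loss at most $\sqrt\kappa$ by (4).

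In the setting of (b), we have $(\nu+3\rho/16)/(\nu+\rho)\to1$ and $r_n\to0$. Theorems 2 and 3 then give
$$(1-o(1))\sqrt{2\kappa}\,r_n\le R_n^{\rm one}\le R_n^{\rm edge}\le(1+o(1))\sqrt{2\kappa}\,r_n.$$
Substituting $\nu=1/(4\sinh^2(\varepsilon/2))$ gives the stated formula.

For Corollary 1, note that $\hat X$ is in canonical form on the events constructed above. Čech diagrams are invariant under orthogonal maps. By the stability theorem [6], their bottleneck distance is at most the Hausdorff distance between the point sets. Hence $W_\infty(\mathrm{dgm}(\hat X),\mathrm{dgm}(\tilde X))\le d_{2,\infty}(\hat X,X)$. ∎
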